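# A Derivative-Free Method with a Dimension-Independent Linear Rate for Smooth Symmetric Monotone Equations with Singular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a randomized derivative-free algorithm for smooth monotone equations $F(x)=0$ in $R^n$ that have a symmetric Jacobian and a singular solution of any finite order $2m$. With probability at least $1-\delta$, it reaches accuracy $\varepsilon$ after $C(\log^m(2n/\delta)+\log(1/\varepsilon))$ exact evaluations of $F$, and it stores at most $C$ vectors. Here $C$ depends only on $m$ and on a known constant that bounds the derivatives of $F$ and the two-sided growth of its potential. Thus, after a polylogarithmic start, convergence is linear at a rate independent of $n$. For solvable real-analytic monotone equations without symmetry, the last stage of the method still converges linearly, with constants depending on the equation.

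## 1. Introduction

Very large nonlinear systems must often be solved without derivatives and with room for only a few vectors. We consider

$$F(x)=0, \tag{1}$$

where $F:R^n\to R^n$ is monotone, meaning that $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. The system is *symmetric* if $F'(x)$ is symmetric everywhere. Then $F=\nabla f$ for a convex potential $f$, which we normalize to vanish at the solution $x^*$. Only values of $F$ are available.

The usual low-storage methods combine a conjugate gradient direction with the hyperplane projection of [2]; see [3] for symmetric systems and [4] for local linear rates. Guo and Wan [1] proved global convergence of such a method and proposed it for large and singular problems. They gave no rate, and their tests show what singularity costs. Their method needs about 20 iterations for $2x_j-\sin x_j=0$, but between 6684 and 14412 for $x_j-\sin x_j=0$. We ask whether a derivative-free, low-storage method can converge linearly at a singular solution, at a rate that does not deteriorate with $n$.

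We say that $x^*$ has *order at most $2m$* if, for some $c>0$,

$$f(x)\ge c\|x-x^*\|^{2m}\quad\text{near }x^*. \tag{2}$$

For $m\ge2$, restarted accelerated methods give bounds polynomial in $1/\varepsilon$ [5]. For $m=2$, Davis, Drusvyatskiy, and Jiang [6] obtained the local bound $O(\log^2(1/\varepsilon))$, even without convexity; see also [7]. Kelner et al. [8] treated sums of noninteracting strongly convex functions at different scales. Their upper and lower bounds both contain a logarithmic factor for each gap between scales. Cutting-plane methods converge linearly, but at a rate depending on $n$ [9]. Deflation [10] and homotopy endgames [11, 12] restore fast convergence by working with Jacobian matrices.

To obtain a linear rate independent of $n$, three issues must be settled.

(1) Can the singular solution be made the endpoint of a path of regular solutions whose smoothness is independent of $n$?

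(2) Can the equations of this path be set up with few evaluations and a bounded number of vectors?

(3) Can the endpoint be computed without solving increasingly ill-conditioned systems?

We answer all three for smooth symmetric systems of any finite order. Theorem 11 gives the bound stated in the abstract under Assumptions 3–5. To our knowledge, no published method has such a rate for solutions of arbitrary finite order.

Several ingredients are classical. The decomposition in Section 2.1 is due to Schulz [13]. The warm start is related to the ravine method [14], telescopic projective integration [15], and the recursion in [8]. Representing a path by a power series comes from [11], and defect correction is described in [16]. The main new steps are Lemmas 8–10, which settle the three issues.

Section 2 develops the algorithm, and Section 3 proves its convergence. Section 4 treats analytic equations, and Section 5 concludes.

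## 2. Development of the Algorithm

### 2.1. Scales at a Singular Solution

Let $R^n=V_1\oplus\cdots\oplus V_m$ be an orthogonal decomposition, in which some summands may be zero. Write $\Pi_i$ for the projection onto $V_i$ and $x_i=\Pi_ix$. The symbols $V_{\le i}$, $\Pi_{\ge i}$, and so on denote the corresponding sums. Put

$$\phi(x)=\sum_i\|x_i\|^{2i},\qquad q=2\,m!,\qquad a_i=\frac q{2i},\qquad D_s=\sum_i s^{a_i}\Pi_i .$$

The $a_i$ are strictly decreasing positive integers, and $\phi(D_su)=s^q\phi(u)$.

**Proposition 1** (see [13]). *Let $f$ be convex and $C^\infty$, with a minimizer $x^*$ satisfying $f(x^*)=0$ and (2). Then there are such a decomposition and a number $K\ge1$ for which*

$$K^{-1}\phi(x-x^*)\le f(x)\le K\phi(x-x^*)\qquad(\|x-x^*\|\le1). \tag{3}$$

*Proof.* Take $x^*=0$. By convexity, $W_i=\{v:f(\tau v)=O(\tau^{2i})\}$ is a subspace, with $W_1=R^n$ and $W_{m+1}=\{0\}$. Let $V_i=W_i\cap W_{i+1}^\perp$. Convexity, applied in a basis adapted to these spaces, gives the upper bound.

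Hence $s^{-q}f(D_su)$ converges, uniformly on bounded sets, to a convex polynomial $P\ge0$. The zero set of $P$ is a subspace invariant under all $D_s$, so it is the sum of its intersections with the $V_i$. These are trivial, because for $0\ne v\in V_i$ the function $f(\tau v)$ vanishes to an even order less than $2i+2$. Thus $P>0$ on $\{\phi=1\}$. The lower bound follows near $0$, and then on the unit ball by compactness. □

The algorithm is given $m$, $K$, and a failure probability $\delta$. It is not given the spaces $V_i$. From now on, a *constant* is a positive number depending only on $m$ and $K$. With a small constant $c_0$, put

$$\zeta=c_0\delta/\sqrt n,\qquad \eta=\zeta^{30m}.$$

### 2.2. Warm Start

Fix a large integer constant $M$. For $0<s\le1/M$, put $r_i=s^{a_i}$, $\gamma_1=1/M$, and

$$\gamma_i'=M^2(r_i/r_{i+1})^2\gamma_i,\qquad \gamma_{i+1}=(2^{N_i}-1)\gamma_i',$$

where $N_i$ is the largest integer giving $\gamma_{i+1}\le1/M$. Let $S_1(x)=x-F(x)/M$, let $T_i$ be the $M^2$-fold composition of $S_i$, and define

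$$S_{i+1}(x)=y^{N_i},\qquad\text{where } y^0=x,\quad y^{l+1}=T_i(2y^l-x). \tag{4}$$

The warm start first takes a constant number of steps $x\leftarrow x-F(x)/K$. It then applies $T_m$ with $s=M^{-1}2^{-j/a_1}$, $j=0,1,\dots$, ending with the first $s\le\eta/M$. Its output is denoted by $\bar x$.

### 2.3. Probe Directions

Define

$$P_i(v)=\frac1{(2i)!}f^{(2i)}(x^*)\big[(\Pi_{\ge i}v)^{2i}\big].$$

Below, all variables $\sigma$ are independent and uniform on $\{-m,\dots,m\}$. Their expectation $\mathbb E$ is a finite average and is computed exactly.

For each *level* $i=2,\dots,m$, we choose a constant number $k$ of unit vectors $w^{i1},\dots,w^{ik}$, called probes. Let $L\ge4$ be a constant bounding the norms of the matrices $Q$ and $Q_i$ below, and let $N=\lceil2L\log(1/\zeta)\rceil$. In round $l$, draw $\xi$ uniformly from the unit sphere and set

$$Q=\mathbb E\,P_i''\Big(\sum_{j<l}\sigma_{ij}w^{ij}\Big),\quad R=I-\frac QL,\quad v=R^N\nabla P_i(R^N\xi),\quad w^{il}=\frac v{\|v\|}. \tag{5}$$

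If $v=0$, any unit vector is taken. After the last round, put

$$Q_i=\mathbb E\,P_i''\Big(\sum_{l\le k}\sigma_{il}w^{il}\Big).$$

Level 1 has no probes, and $Q_1=F'(x^*)$.

No matrix is formed. The operations in (5) are carried out approximately, as follows. In the formula

$$\nabla P_i(v)=\frac1{(2i-1)!}\Pi_{\ge i}F^{(2i-1)}(x^*)\big[(\Pi_{\ge i}v)^{2i-1}\big],$$

the derivative is replaced by a forward difference at $\bar x$ with step $\eta$. A product $P_i''(v)y$ is obtained by interpolating the polynomial $\tau\mapsto\nabla P_i(v+\tau y)$ at fixed nodes. Starting from $\Pi_{\ge1}=I$, projections are applied recursively by

$$\Pi_{\ge i+1}\approx(I-Q_i/L)^{\lceil(L/\beta)\log(1/\eta)\rceil}\Pi_{\ge i},\qquad \beta=\min\{2/K,(2m+1)^{-k}\}. \tag{6}$$

### 2.4. An Auxiliary System and Defect Correction

Index the probes by $\nu=(i,l)$. In sums over $\nu$, the letter $i$ denotes the level of $\nu$. The new unknown is $X=(z^0,(z^\nu))\in(R^n)^{1+(m-1)k}$. With a large constant $\kappa$, put

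$$\Psi(s,X)=\mathbb E\,f\Big(z^0+\sum_\nu\sigma_\nu z^\nu\Big)+\frac\kappa2\sum_\nu s^{q-2a_i}\|z^\nu-s^{a_i}w^\nu\|^2,\qquad G=\nabla_X\Psi. \tag{7}$$

One value of $G$ costs a constant number of values of $F$. We will show that the zeros of $G(s,\cdot)$ form a smooth path $X_*(s)$ ending at $X_*(0)=(x^*,0,\dots,0)$.

The algorithm maintains a polynomial $X(s)$ of degree at most $2q$. Let $I_h$ denote interpolation of this degree at the nodes $h,2h,\dots,(2q+1)h$. Given constants $h,\alpha,\ell$ and an error level $e$, one *correction* first computes the defect

$$b=I_{e^2}\big[G(\cdot,X(\cdot))\big]. \tag{8}$$

At each node $s_j=jh$, it then starts from $Y=X(s_j)$ and takes $\ell$ steps

$$Y\leftarrow Y-\alpha\big(G(s_j,Y)-G(s_j,X(s_j))+b(s_j)\big). \tag{9}$$

The corrected polynomial interpolates the resulting points. The defect is thus measured ever closer to $s=0$, but equations are solved only at fixed nodes, where their conditioning is bounded.

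**Algorithm 1.**

*Step 1 (warm start).* Compute $\bar x$ as in Section 2.2.

*Step 2 (probes).* Compute the probes by (5) and (6).

*Step 3 (initial polynomial).* For a small constant $h'$, take a constant number of steps $Y\leftarrow Y-\alpha G(jh',Y)$ from $(\bar x,0,\dots,0)$, for $j=1,\dots,2q+1$. Let $X_0$ interpolate the results.

*Step 4 (correction).* For $t=0,1,\dots$, output the first block $x^t$ of $X_t(0)$. Obtain $X_{t+1}$ from $X_t$ by (8) and (9) with $e=2^{-t}e_0$, where $e_0\le1$ is a small constant.

*Remark 2.* We count evaluations of $F$ in exact real arithmetic. The parameters are fixed in the proofs below. They are very conservative, and we make no claim about practical performance.

## 3. Convergence

We use the following assumptions.

*Assumption 3.* The map $F$ is monotone and $C^\infty$, and its Jacobian is symmetric. The initial point lies within distance 1 of a solution $x^*$.

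*Assumption 4.* Condition (3) holds for some orthogonal decomposition, with $m\ge2$.

*Assumption 5.* For $1\le j\le6q$ and $\|x-x^*\|\le1$, the multilinear operator norm of $F^{(j)}(x)$ is at most $K$.

The algorithm commutes with translations, so we take $x^*=0$. The word "bounded" and the symbol $O(\cdot)$ refer to constants, and hence never hide a dependence on $n$.

**Lemma 6.** *Let $g(s,u)=s^{-q}f(D_su)$.*

*(1) For bounded $u$ and small $s$, the function $g$ extends to $s=0$, has bounded derivatives up to order $5q+1$, and satisfies $\phi/K\le g\le K\phi$. Moreover, $P=g(0,\cdot)$ is a convex polynomial of degree at most $2m$, and $P_i(v)=P(\Pi_iv)$.*

*(2) For $u\in R^n$ and $v\in V_{\le i}$, the coefficient of $\tau^{2i-2}$ in $\Pi_iP''(u+\tau v)\Pi_{\ge i}$ is $P_i''(v)$.*

*Proof.* (1) By (3), $f(D_su)=O(s^q)$. Taylor's formula with integral remainder therefore gives the extension and the derivative bounds.

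Assign the weight $\sum_jd_ja_j$ to a Taylor term of $f$ that has degree $d_j$ in $x_j$. Terms of weight less than $q$ vanish, and $P$ is the sum of those of weight $q$. A term of degree $2i$ on $V_{\ge i}$ has weight at most $q$, with equality only if it involves $V_i$ alone. This proves the formula for $P_i$.

(2) Write the argument of $P$ as $(y,z)\in V_{\le i}\oplus V_{>i}$. By the weights, $P$ has degree at most $2i$ in $y$, and its part of degree $2i$ is $P_i$. Let $p(y,z)$ be its part of degree $2i-1$ in $y$. We claim that $p$ does not depend on $z$.

Let $b\in V_{>i}$. The polynomial $P''(\tau y,z)[b,b]$ in $\tau$ is nonnegative and has degree at most $2i-1$. Its degree is therefore at most $2i-2$. Thus $\partial_b^2p=0$, and $p$ is affine in $z$.

For $a\in V_{<i}$, the polynomial $P''(\tau y,z)[a,a]$ has degree at most $2i-3$. Since

$$P''[a,b]^2\le P''[a,a]\,P''[b,b],$$

the coefficient of $\tau^{2i-2}$ in $P''(\tau y,z)[a,b]$ vanishes. This coefficient is $\partial_a\partial_bp$.

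Consequently $\partial_bp$ depends only on $y_i$ and has weight $(2i-1)a_i=q-a_i$. For $b\in V_l$ with $l>i$, it also has weight $q-a_l$. Hence it is zero, which proves the claim.

It follows that $\Pi_iP''\Pi_{>i}$ and $\Pi_i(P-P_i)''\Pi_i$ have degree less than $2i-2$ in $y$. Only $P_i''(u+\tau v)$ contributes to the stated coefficient. □

**Lemma 7.** *Step 1 uses $O(\log^m(1/\eta))$ evaluations and gives $\|\bar x\|\le\eta$.*

*Proof.* Since $r_i/r_{i+1}\le s\le1/M$, we have $1\le N_i=O(\log(1/s))$ and $1/(3M)<\gamma_i\le1/M$. Choose constants $\rho_m,\dots,\rho_1\ge1$, in this order, such that $\psi_l(\rho_l/2)\ge1$, where

$$\psi_l(\tau)=\tau^{2l}/K-K\sum_{j>l}(3m\rho_j)^{2j}.$$

We work in the coordinates $u=D_s^{-1}x$ and put $|u|=\max_j\|u_j\|/\rho_j$. For large $M$ and $|u|\le3m$, the vector $d=\nabla_ug(s,u)$ has norm at most a constant $B$ independent of $M$. Convexity gives

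$$\sum_{j\le l}\langle d_j,u_j\rangle\ge g(s,u)-g(s,\Pi_{>l}u)\ge\psi_l(\|u_l\|). \tag{10}$$

Call a move $u\mapsto u'$ an *$i$-step of length $\gamma$* if $\|u_j'\|\le\rho_j$ for $j<i$ and, for some $d$ with $\|d\|\le B$,

$$u_j'=u_j-\gamma(r_i/r_j)^2d_j\ \ (j\ge i),\qquad \sum_{j=i}^l\langle d_j,u_j\rangle\ge\psi_l(\|u_l\|)-O(1/M)\ \ (l\ge i). \tag{11}$$

The implied constants here are independent of $M$ and $s$. Put $c_i=2+3(m-i)$. We prove the following statements by induction.

(A$_i$) If $|u|\le c_i+1$, then $S_i$ makes an $i$-step of length $\gamma_i$.

(B$_i$) If $|u|\le c_i$, then $T_i$ makes an $(i+1)$-step of length $\gamma_i'$. For $i=m$, this means simply that $|u'|\le1$.

Statement (A$_1$) follows from (10).

Assume (A$_i$). Each application of $S_i$ gives

$$\|u_i'\|^2\le\|u_i\|^2-2\gamma_i\langle d_i,u_i\rangle+\gamma_i^2B^2. \tag{12}$$

For large $M$, the quantity $\|u_i\|^2$ falls by at least $\gamma_i$ when $\|u_i\|\ge\rho_i/2$. Otherwise $\|u_i'\|\le\rho_i$. During $M^2$ applications, each component with $j>i$ moves by at most $B/M$ in total. Thus (A$_i$) remains applicable throughout. Since $M^2\gamma_i>M/3$, the final point has $\|u_i\|\le\rho_i$.

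Summing (12) shows that the mean of $\langle d_i,u_i\rangle$ is at most $O(1/M)$. Average the inequalities in (11), subtract this mean, and replace each $u_j$ with $j>i$ by its initial value. This gives (B$_i$), with the mean of the vectors $d$.

Now assume (B$_i$) and $|u|\le c_{i+1}+1$. By induction on $l$ in (4), the rescaled displacement $y^l-x$ has components

$$-(2^l-1)\gamma_i'(r_{i+1}/r_j)^2\bar d_j\qquad(j>i),$$

where $\bar d$ is a convex combination of the vectors supplied by (B$_i$). These components have norm at most $B/M$. For $j\le i$, the rescaled point $2y^l-x$ has $j$th component of norm at most $(c_{i+1}+3)\rho_j=c_i\rho_j$. Thus (B$_i$) applies at every call. Its inequalities remain valid at $u$ with a further error $O(1/M)$, and they are preserved by convex combinations. This proves (A$_{i+1}$).

Fix $M$. By (B$_m$), $T_m$ maps $\{|u|\le2\}$ into $\{|u|\le1\}$. Passing to the next value of $s$ at most doubles $|u|$. The preliminary gradient steps do not increase $\|x\|$ and give $f=O(1/j)$ after $j$ steps, so by (3) a constant number of them achieves $|u|\le2$ at $s=1/M$.

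At the end, $\|\bar x\|\le s\sum_j\rho_j\le\eta$. There are $O(\log(1/\eta))$ stages, each costing $M^{2m}\prod_{i<m}N_i$ evaluations. □

**Lemma 8.** *Step 2 uses $O(\log^m(1/\eta))$ evaluations. With probability at least $1-\delta$,*

$$\langle Q_iy,y\rangle\ge\beta\|y\|^2\qquad(y\in V_i,\ 1\le i\le m). \tag{13}$$

*Proof.* For $i=1$, (13) follows from (3).

(1) We first fix $k$. Let $i\ge2$ and $\omega_l=\sum_{j\le l}\sigma_{ij}w^{ij}$. Suppose that every round $l\le k$ satisfies

$$\|\Pi_iw^{il}\|\ge\tfrac12,\qquad \mathbb E\,P_i''(\omega_{l-1})[w^{il},w^{il}]\le4. \tag{14}$$

Expand $P_i(\omega_{l-1}+\sigma_{il}w^{il})$ in powers of $\sigma_{il}$. The odd terms have mean zero, and (14) bounds the quadratic term. For $j\le m$, we have $\mathbb E\|\omega_l\|^{2j}=O(l^j)$, because a product of the $\sigma$'s has mean zero if some index occurs only once. Therefore

$$\mathbb E\,P_i(\omega_l)-\mathbb E\,P_i(\omega_{l-1})\le O\big(1+\mathbb E\|\omega_{l-1}\|^{2i-4}\big)=O(l^{i-2}).$$

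Thus $\mathbb E\,P_i(\omega_k)=O(k^{i-1})$. On the other hand,

$$\mathbb E\,P_i(\omega_k)\ge K^{-1}\big(\mathbb E\|\Pi_i\omega_k\|^2\big)^i\ge K^{-1}(k/4)^i.$$

We fix a constant $k$ for which these estimates are incompatible at every level. Then (14) cannot hold in all rounds. We choose $L$ after $k$, and then take $c_0$ small.

(2) Next we bound the errors. Put $\Lambda=\log(1/\eta)$ and suppose that (13) holds below level $i$. We claim that $\Pi_{\ge i}$ is applied to bounded vectors with error $O(\Lambda^{i-1}\eta)$ and cost $O(\Lambda^{i-1})$.

This is trivial for $i=1$. If it holds for $i$, then Lemma 7 and Assumption 5 give the same bounds for $\nabla P_i$ and for products with $Q$ and $Q_i$. By Lemma 6, $Q_i$ vanishes on $V_i^\perp$. Once (13) holds at level $i$, the truncation error in (6) is therefore $O(\eta)$. There are $O(\Lambda)$ factors, each nonexpansive, so their errors add. This proves the claim for $i+1$.

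In the same way, the vector $v$ in (5) is computed with error $O(\Lambda^m\eta)$ and cost $O(\Lambda^m)$.

(3) Consider a round in which $Q$ has a unit eigenvector $e\in V_i$ with eigenvalue at most 1. With conditional probability at least $1-\zeta\sqrt n$, we have $|\langle\xi,e\rangle|\ge\zeta$. Assume this, and first consider exact operations. The choice of $N$ gives

$$(1-2/L)^N\ge\zeta^9,\qquad \Big(\frac{1-(j+1)/L}{1-j/L}\Big)^N\le\zeta^2\quad(j=1,2).$$

Thus $y=R^N\xi$ has $\|y_i\|\ge\zeta^{10}$, and the part of $y_i$ belonging to eigenvalues of $Q$ above 2 has norm at most $\zeta\|y_i\|$. The vector $v^0=\nabla P_i(y)$ lies in $V_i$ and satisfies

$$\|v^0\|=O(\|y_i\|^{2i-1}),\qquad \langle v^0,y_i\rangle=2iP_i(y)\ge\|y_i\|^{2i}/K.$$

Hence the part of $v^0$ belonging to eigenvalues at most 2 has norm at least a constant times $\|y_i\|^{2i-1}$. It follows that $v=R^Nv^0\in V_i$ has $\|v\|\ge\zeta^{20m}$, and that its part belonging to eigenvalues above 3 has norm $O(\zeta^2)\|v\|$.

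The error in part (2) is $O(\zeta)\|v\|$. For small $c_0$, the computed probe therefore satisfies (14).

By a union bound, this reasoning applies in all such rounds with probability at least $1-mk\zeta\sqrt n\ge1-\delta$. By part (1), each level must then have a round in which $Q\succeq I$ on $V_i$. All matrices $P_i''$ are positive semidefinite, and the remaining variables $\sigma_{il}$ all vanish with probability at least $(2m+1)^{-k}$. This gives (13). □

We say that $G$ has a *regular path* $X_*$ if, for some constants $s_0,\rho,c$, the following conditions hold.

(R1) For $0\le s\le s_0$ and $\|X-X_*(0)\|\le2\rho$, the map $G$ is monotone in $X$ and has bounded derivatives up to order $4q+3$.

(R2) $G(s,X_*(s))=0$, and $J(s)=\partial_XG(s,X_*(s))$ satisfies $\langle J(s)Y,Y\rangle\ge cs^q\|Y\|^2$.

(R3) Both $X_*(s)$ and $s^qJ(s)^{-1}$ have bounded derivatives up to order $4q+3$ on $[0,s_0]$.

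**Lemma 9.** *If (13) holds and $\kappa$ is a sufficiently large constant, then the map $G$ in (7) has a regular path with $X_*(0)=0$.*

*Proof.* Condition (R1) follows from convexity and Assumption 5.

(1) We rescale the system. For $U=(u^0,(u^\nu))$, define $X=\mathcal D_sU$ by

$$z^0=D_su^0,\qquad z^\nu=\sum_js^{\max(a_i,a_j)}u_j^\nu .$$

Then $\mathcal E(s,U)=s^{-q}\Psi(s,\mathcal D_sU)$ equals

$$\mathbb E\,g\Big(s,u^0+\sum_\nu\sigma_\nu A_i(s)u^\nu\Big)+\frac\kappa2\sum_\nu\|B_i(s)u^\nu-w^\nu\|^2,$$

where

$$A_i(s)=\Pi_{\le i}+\sum_{j>i}s^{a_i-a_j}\Pi_j,\qquad B_i(s)=\Pi_{\ge i}+\sum_{j<i}s^{a_j-a_i}\Pi_j .$$

By Lemma 6, $\mathcal E$ has bounded derivatives up to order $5q+1$ for bounded $U$ and small $s\ge0$. Apart from a term independent of $U$,

$$\mathcal E(0,U)=\mathbb E\,P(u(\sigma))+\frac\kappa2\sum_\nu\|\Pi_{\ge i}(u^\nu-w^\nu)\|^2,\qquad u(\sigma)=u^0+\sum_\nu\sigma_\nu\Pi_{\le i}u^\nu. \tag{15}$$

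This function is coercive. Its value at $u^0=0$, $u^\nu=w^\nu$ is bounded independently of $\kappa$. Since $P\ge\phi/K$, a minimizer $U_0=(u^0,(u^\nu))$ is bounded and satisfies $\Pi_{\ge i}(u^\nu-w^\nu)=O(\kappa^{-1/2})$. By (13), we can fix $\kappa$ so that

$$\mathbb E\,P_i''\Big(\sum_l\sigma_{il}u^{il}\Big)\succeq\frac\beta2I\quad\text{on }V_i\qquad(1\le i\le m). \tag{16}$$

For $i=1$, the sum is empty.

(2) We show that the Hessian of (15) at $U_0$ is bounded below by a constant. In a direction $Y=(y^0,(y^\nu))$, its quadratic form is

$$\Theta^2=\mathbb E\,P''(u(\sigma))[y(\sigma),y(\sigma)]+\kappa\sum_\nu\|\Pi_{\ge i}y^\nu\|^2,$$

where $y(\sigma)$ is defined like $u(\sigma)$. Put

$$\bar y(\sigma)=y^0+\sum_\nu\sigma_\nu\Pi_{<i}y^\nu .$$

On the grid of values of $\sigma$, we have $\bar y-y=O(\Theta)$. Since $P''(u(\sigma))$ is bounded and positive semidefinite, it follows that $P''(u(\sigma))\bar y(\sigma)=O(\Theta)$ at every grid point. This is a polynomial in $\sigma$ of degree at most $2m-1$, so all its coefficients are $O(\Theta)$.

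We prove by induction on $j$ that $\Pi_j\bar y$ has coefficients $O(\Theta)$. If this is known below $j$, then

$$\Pi_jP''(u(\sigma))\Pi_{\ge j}\bar y(\sigma) \tag{17}$$

has coefficients $O(\Theta)$. The variables $\sigma_{j1},\dots,\sigma_{jk}$ do not occur in $\Pi_{\ge j}\bar y$, and they move $u(\sigma)$ only within $V_{\le j}$. By Lemma 6(2), the part of (17) that has degree $2j-2$ in these variables is

$$P_j''\Big(\sum_l\sigma_{jl}u^{jl}\Big)\Pi_j\bar y(\sigma).$$

For $j=1$ there are no such variables, and this is all of (17). Averaging over the variables of level $j$ and using (16) completes the induction.

Thus $y^0$ and all $\Pi_{<i}y^\nu$ are $O(\Theta)$. So are the $\Pi_{\ge i}y^\nu$, and hence $\|Y\|=O(\Theta)$.

(3) The implicit function theorem involves only bounds on derivatives and on the inverse Hessian. It therefore gives a path $U(s)$ of critical points of $\mathcal E(s,\cdot)$ on an interval $[0,s_0]$ of constant length. Along this path, the Hessian $\tilde J(s)$ is bounded below by a constant. Both $U$ and $\tilde J^{-1}$ have bounded derivatives up to order $5q-1\ge4q+3$.

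Put $X_*(s)=\mathcal D_sU(s)$. Then

$$J(s)=s^q\mathcal D_s^{-1}\tilde J(s)\mathcal D_s^{-1},\qquad s^qJ(s)^{-1}=\mathcal D_s\tilde J(s)^{-1}\mathcal D_s .$$

Since $\mathcal D_s$ is polynomial in $s$, $\|\mathcal D_s\|\le1$, and $\mathcal D_0=0$, the lemma follows. □

The next lemma does not use symmetry or the particular form of $G$.

**Lemma 10.** *Let $G$ have a regular path, and start Step 3 within distance $\rho$ of $X_*(0)$. The parameters of Steps 3 and 4 can be chosen, depending only on $q$ and the constants in (R1)–(R3), so that*

$$\|X_t(0)-X_*(0)\|\le2^{-t}e_0\qquad(t\ge0).$$

*Proof.* We measure a polynomial by the largest norm of its coefficients. Let $\mathcal Ty$ be the Taylor polynomial of $y$ of degree $2q$ at $s=0$. Lagrange's formula and Taylor's theorem give

$$\|I_hy\|=O(h^{-2q})\max_j\|y(jh)\|,\qquad \|I_hy-\mathcal Ty\|=O(h)\|y\|_{C^{2q+1}}. \tag{18}$$

(1) For small $s>0$, (R1) and (R2) provide a ball $\mathcal B_s$ of radius $c's^q$ about $X_*(s)$ on which $G(s,\cdot)$ is strongly monotone with modulus $cs^q/2$. For small $\alpha$, depending on $s$, the map $Y\mapsto Y-\alpha G(s,Y)$ has Lipschitz constant less than 1 on $\mathcal B_s$.

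Integrating along a segment and using monotonicity outside $\mathcal B_s$, we also obtain

$$\langle G(s,Y),Y-X_*(s)\rangle\ge c''s^{2q}\|Y-X_*(s)\|^2$$

throughout the domain in (R1). Hence the iterations in Step 3 decrease the distance to $X_*(jh')$ geometrically. By (18), for any prescribed constant $e_0$, Step 3 can achieve $\|X_0-\mathcal TX_*\|\le e_0$ at constant cost.

(2) Let $\mathcal S$ consist of the polynomials $Z$ of degree at most $2q$ that agree with $\mathcal TX_*$ through degree $q$ and satisfy

$$\|Z-\mathcal TX_*\|\le1,\qquad \mathcal T[G(\cdot,Z(\cdot))]=0.$$

In particular, $\mathcal TX_*\in\mathcal S$. For $Z\in\mathcal S$, put $J_Z(s)=\partial_XG(s,Z(s))$. Then $J_Z=J+s^{q+1}A$, with $A$ bounded in $C^{2q+1}$. Consequently

$$s^qJ_Z^{-1}=\big(I+s\,(s^qJ^{-1})A\big)^{-1}s^qJ^{-1}$$

is bounded in $C^{2q+1}$ on an interval of constant length.

Consider a correction of $X=Z+\Delta$, where $Z\in\mathcal S$ and $\|\Delta\|\le e$. By (8) and (18),

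$$b=\mathcal T(J_Z\Delta)+O(e^2). \tag{19}$$

Define

$$H=J_Z^{-1}\mathcal T(J_Z\Delta)=\Delta-s^{q+1}\,(s^qJ_Z^{-1})\,\frac{J_Z\Delta-\mathcal T(J_Z\Delta)}{s^{2q+1}} .$$

The second expression shows that $H$ has no pole at $0$ and that $\|H\|_{C^{2q+1}}=O(e)$. It also shows that $W=\Delta-\mathcal TH$ is divisible by $s^{q+1}$. Moreover,

$$\|W\|=O(e),\qquad \mathcal T(J_ZW)=\mathcal T(J_Z\Delta)-\mathcal T(J_ZH)=0.$$

Since $G(s,Z+W)=G(s,Z)+J_ZW+O(s^{2q+2})$, we conclude that $Z+W\in\mathcal S$, provided that $\|Z+W-\mathcal TX_*\|\le1$.

(3) We show that the corrected polynomial $X^+$ is close to $Z+W$. At a node $s_j$, put $\bar Y=X(s_j)-H(s_j)$. By (19),

$$G(s_j,\bar Y)-G(s_j,X(s_j))+b(s_j)=-J_Z(s_j)H(s_j)+b(s_j)+O(e^2)=O(e^2).$$

Because $Z(s_j)-X_*(s_j)=O(s_j^{q+1})$, the point $Z(s_j)$ lies in the inner half of $\mathcal B_{s_j}$ when $h$ is small. Let $\theta<1$ bound the Lipschitz constants from part (1) at these nodes. For small $e$, the iterates (9) remain in $\mathcal B_{s_j}$ and end within

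$$O(\theta^\ell e)+O\big(e^2/(1-\theta)\big)$$

of $\bar Y$. Now $I_hX=X$ and $X-\mathcal TH=Z+W$. Thus (18) gives

$$\|X^+-(Z+W)\|\le C\Big(h+h^{-2q}\theta^\ell+\frac{h^{-2q}e}{1-\theta}\Big)e. \tag{20}$$

Choose $h$, then $\alpha$ and $\ell$, and then $e_0$, so that the right side is at most $e/2$ for $e\le e_0$. The parameters of Step 3, including its own step size, are chosen last.

By induction, $X_t$ lies within $2^{-t}e_0$ of some $Z_t\in\mathcal S$. Indeed, the changes $W$ have total norm $O(e_0)$, so the proviso in part (2) holds when $e_0$ is small. Finally, $Z_t(0)=X_*(0)$. □

We can now state the main result.

**Theorem 11.** *Let $m\ge2$ and $K\ge1$. There are a constant $C$ and a choice of the parameters of Algorithm 1, both depending only on $m$ and $K$, with the following property. Under Assumptions 3–5, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

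$$\|x^t-x^*\|\le2^{-t},\qquad \|F(x^t)\|\le K2^{-t}\qquad\text{for all }t\ge0.$$

*Computing $x^t$ takes at most $C(\log^m(2n/\delta)+t)$ evaluations of $F$, and at most $C$ vectors of $R^n$ are stored.*

*Proof.* By Lemmas 7 and 8, Steps 1 and 2 cost $O(\log^m(2n/\delta))$ evaluations and yield (13) with probability at least $1-\delta$. On this event, Lemma 9 gives a regular path ending at $(x^*,0,\dots,0)$. For small $c_0$ we have $\|\bar x-x^*\|\le\eta\le\rho$, so Lemma 10 gives the distance bound. Assumption 5 then gives the residual bound.

Step 3 and each correction have constant cost. The recursions (4) and (6) have depth $O(m)$, with a constant number of vectors at each depth. The probes and polynomials also occupy a constant number of vectors. □

## 4. Application to Analytic Equations

No nondegeneracy condition has to be verified when $F$ is analytic.

**Corollary 12.** *Let $F$ be real-analytic and monotone on $R^n$, with a symmetric Jacobian and a unique zero. For any initial point, after a rescaling of the variable, Theorem 11 applies with some finite $m$ and $K$.*

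*Proof.* Rescale so that the initial distance is at most 1. By Łojasiewicz's inequality [17], a nonnegative analytic function is bounded below near an isolated zero by a positive multiple of a power of the distance. Thus (2) holds for some $m\ge2$. Proposition 1 gives Assumption 4, and compactness gives Assumption 5. □

Without symmetry, defect correction can be applied to the Tikhonov path, although we then lose control of the constants.

**Corollary 13.** *Let $F$ be real-analytic and monotone on $R^n$, and suppose that (1) has a solution. Fix $\hat x\in R^n$. For a suitable integer $q$ and suitable parameters, Steps 3 and 4, applied to*

$$G(s,x)=F(x)+s^q(x-\hat x)$$

*and started at $\hat x$, converge linearly to a solution. The integer $q$, the storage, and the rate may depend on $F$, $\hat x$, and $n$.*

*Proof.* For $\lambda>0$, let $x(\lambda)$ be the unique zero of $F(x)+\lambda(x-\hat x)$. Monotonicity gives $\|x(\lambda)-\hat x\|\le\|x^*-\hat x\|$ for every solution $x^*$. Thus $x(\lambda)$ has a cluster point as $\lambda\downarrow0$, and this point solves (1).

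The graph of $x(\cdot)$ is semianalytic. By the curve selection lemma [17], every point of its closure is the endpoint of an analytic arc in the graph. Reparametrizing such an arc shows that, for some $q$, the path $X_*(s)=x(s^q)$ extends analytically to $s=0$.

Here $J(s)=F'(X_*(s))+s^qI$. The entries of $s^qJ(s)^{-1}$ are meromorphic at $0$ and, by monotonicity, bounded for $s>0$. They are therefore analytic. Conditions (R1)–(R3) hold with $\rho$ as large as needed, and Lemma 10 applies. □

## 5. Conclusions

For smooth symmetric monotone equations, a singularity of finite order does not prevent linear convergence of a derivative-free method that stores a bounded number of vectors. Given $m$ and $K$, the dimension enters the evaluation count only through an additive polylogarithmic term. Convexity limits the number of probes and makes the auxiliary path regular. Defect correction then reaches the end of the path by solving only systems of bounded condition number.

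Like a condition number, $K$ may itself grow with $n$ in a particular family of problems, as it does for the separable singular example in [1]. We have not determined whether the term $\log^m(2n/\delta)$ and the randomization can be removed, or whether a rate independent of $n$ is possible without symmetry.
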